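\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{A Short Proof and a Correction of the\\ Dropout Bound for Rashomon Sets of Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Rashomon set consists of the models whose loss is close to optimal, and dropout is a cheap way to sample from it.
The main guarantee for this method, Proposition~4 of Hsu, Li, Hu and Chen (2024), bounds the loss increase of a feed-forward network under Gaussian dropout by way of a bound on the change in its outputs.
We prove that output bound in a few lines, by using one variance identity twice.
The proof needs no lemmas, removes the dependence on the width, and gives the optimal constant in expectation.
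The loss bound cannot be proved in its printed generality, because it is false: it fails at global minimizers of ReLU networks for both of the losses it covers.
Our argument gives a corrected loss bound with one additional term.
This implies the printed inequality, with its original constants, whenever the dropout variance exceeds an explicit threshold of order $(\text{loss})/(\text{width})^2$, and we show that this order cannot be improved.
At global minimizers of sufficiently wide networks, we prove the printed inequality for every variance.
\end{abstract}

\section{Introduction}
One dataset can be fitted about equally well by many different models, an observation that \citet{breiman} named the Rashomon effect.
These models form the Rashomon set \citep{semenova}, and their disagreement on individual samples is called predictive multiplicity \citep{marx}.
Measuring this disagreement takes many members of the set, which is costly if each is a separately trained neural network.

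\citet{hsu} proposed to train once and obtain the other members by applying dropout to the trained weights.
Their method has since been used, for example, to study model stealing \citep{baltz}.
Its main theoretical support is their Proposition~4, which asserts that a dropout model lies, with high probability, in a Rashomon set of explicit size.
The published proof, the only one we know, first bounds the output change for each realization of the noise through two inductions, and then averages.
It repeatedly uses $\|a+b\|^2\le\|a\|^2+\|b\|^2$, which does not hold in general.

In this paper, we average at every layer instead.
The fresh noise has conditional mean zero, so the cross term vanishes and the problem reduces to a geometric sum.
This proves a width-free strengthening of the output bound, together with a loss bound (Proposition~\ref{prop:main}).
Our loss bound has a term that the printed statement lacks.
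We give conditions under which the printed statement follows (Proposition~\ref{prop:printed}), and we show that it is false without further conditions (Proposition~\ref{prop:false}).
The qualitative conclusion of \citet{hsu}, that weak dropout stays in the Rashomon set, holds under a milder condition on the variance than theirs.

All proofs are in the Appendix. The proof of the main bound, in Appendix~\ref{app:main}, is independent of the others.

\section{Background and related work}
Let $(x_i,y_i)_{i=1}^n$ be a dataset with $x_i\in\R^d$, and write $X=(x_1,\dots,x_n)$ and $Y=(y_1,\dots,y_n)$.
For a list $u=(u^1,\dots,u^n)$ of vectors, put $\|u\|_n^2\triangleq\frac1n\sum_i\|u^i\|_2^2$.
Maps act on such lists sample by sample.
A network with weights $W_k\in\R^{m_{k-1}\times m_k}$, where $m_0=d$ and $m_K=c$, computes
\[
h_W(x)=W_K^\top\sigma\big(W_{K-1}^\top\cdots\sigma(W_1^\top x)\cdots\big).
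\]
The activation $\sigma$ is $1$-Lipschitz and satisfies $\sigma(0)=0$.\footnote{The condition $\sigma(0)=0$ is implicit in \citet{hsu}, whose proof uses $\|\sigma(v)\|_2\le\|v\|_2$. Appendix~\ref{app:notes} treats softmax hidden layers, where it fails.}
The loss $L(W)$ is either the mean square error (MSE) $\|h_W(X)-Y\|_n^2$ or, for one-hot labels, the Brier score $\|\mathsf{softmax}(h_W(X))-Y\|_n^2$.\footnote{This is the Brier score used in the proofs of \citet{hsu}. Their Section~2 prints it with an unsquared norm for each sample. Our counterexample covers both versions, and Appendix~\ref{app:notes} gives the upper bound for the unsquared one.}

\paragraph{The Rashomon set and the printed bound.}
Given an empirical minimizer $W^*$, the Rashomon set is $\mathcal R(W^*,\epsilon)\triangleq\{W: L(W)\le L(W^*)+\epsilon\}$.
Gaussian dropout turns $W$ into $W_D=\{D_kW_k\}_{k=1}^K$, where the $D_k$ are diagonal and all their diagonal entries are independent Gaussians of mean $1$ and variance $\alpha$.
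Suppose $\|W_k^*\|_F^2\le M$ for all $k$, and put $m\triangleq\max_{1\le k\le K}m_k$ and $B\triangleq M^K\|X\|_n^2$.
Proposition~4 of \citet{hsu} asserts that, with probability at least $1-\rho$,
\begin{equation}\label{eq:printed}
L(W_D^*)-L(W^*)\le\rho^{-1}B\big((1+m\alpha)^K-1\big).
\end{equation}
It is deduced from the claim that, with the same probability,
\begin{equation}\label{eq:output}
\|h_{W_D^*}(X)-h_{W^*}(X)\|_n^2\le\rho^{-1}B\big((1+m\alpha)^K-1\big).
\end{equation}
Both the proof of \eqref{eq:output} and the step from \eqref{eq:output} to \eqref{eq:printed} discard cross terms.
For instance, for one ReLU neuron with $W_1=x=1$ and $D_1=2$, their Lemma~A.2 reads $4\le2$.

\paragraph{Perturbation bounds and moment propagation.}
Following the size of a signal and the size of its error from layer to layer is a standard plan, and it is also the plan of \citet{hsu}.
We keep it, along with their final use of Markov's inequality.
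\citet[Lemma~2]{neyshabur} and \citet{bernstein} give layerwise bounds for deterministic weight perturbations.
\citet[Theorem~3]{ma} bound the distance between the mean dropout output and the deterministic output, assuming a bound on the variance at each layer.
The identity we use is a form of the classical formula for the variance of a product \citep{goodman}.
That formula underlies approximate moment propagation for dropout \citep{brach}, and \citet{pretorius} derive a related recursion for networks with random weights.
Our contribution is to apply it to the difference between the noisy and clean passes through a fixed network.

\paragraph{Loss landscapes.}
\citet{helmbold} show that dropout can change the expected loss of a ReLU network in a label-dependent way, and can even lower it.
One of their examples places the input $(1,-1)$ at the kink of a neuron with weights $(1,1)$.
Our counterexample uses the same configuration, arranged to occur at a global minimizer.
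Minima at kinks are studied by \citet{laurent}.
For wide networks, we use the observation of \citet{venturi}, made for one hidden layer, that the attainable outputs fill a linear space.

\section{Bounding the loss deviation of dropout models}
\subsection{Formulation of the two forward passes}
Fix weights $W$ whose spectral norms satisfy $\|W_k\|_2^2\le M$. The Frobenius condition above implies this.
Define the layer maps $F_k(v)=\sigma(W_k^\top v)$ for $k<K$ and $F_K(v)=W_K^\top v$.
Each $F_k$ is $\sqrt M$-Lipschitz and has $F_k(0)=0$.
Since $(D_kW_k)^\top v=W_k^\top D_kv$, the clean and noisy passes are
\[
u_0=\tilde u_0=X,\qquad u_k=F_k(u_{k-1}),\qquad \tilde u_k=F_k(D_k\tilde u_{k-1}).
\]
The output deviation is $\Delta\triangleq\|\tilde u_K-u_K\|_n^2=\|h_{W_D}(X)-h_W(X)\|_n^2$.

\subsection{A width-free bound for feed-forward networks}
Multiplication by $D_k$ adds the same amount, $\alpha\,\E\|\tilde u_{k-1}\|_n^2$, to the mean squared distance from \emph{every} fixed point.
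Taking that point to be the origin controls the signal, and taking it to be $u_{k-1}$ controls the error.
This gives our main result, in which $W$ need not be a minimizer and the noise need not be Gaussian.

\begin{prop}\label{prop:main}
Let $\|W_k\|_2^2\le M$ for all $k$, and let $D_1,\dots,D_K$ be independent diagonal matrices whose diagonal entries have mean $1$ and variance $\alpha$. Then
\begin{equation}\label{eq:mean}
\E\Delta\le\delta\triangleq B\big((1+\alpha)^K-1\big).
\end{equation}
For each $\rho\in(0,1)$, with probability at least $1-\rho$, we have $\Delta\le\delta/\rho$ and, for both the MSE and the Brier score,
\begin{equation}\label{eq:loss}
L(W_D)-L(W)\le\frac{\delta}{\rho}+2\sqrt{\frac{L(W)\,\delta}{\rho}}.
\end{equation}
\end{prop}

Proposition~\ref{prop:main} proves \eqref{eq:output} with $1$ in place of $m$.
Equality holds in \eqref{eq:mean} for scalar layers $W_k=\sqrt M$ with the identity activation, where $\Delta=B(\prod_kD_k-1)^2$.

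The loss of a minimizer is at most that of the zero network.
Hence, for fixed data, $K$, $M$ and $\epsilon>0$, \eqref{eq:loss} gives $\Pr\{W_D^*\in\mathcal R(W^*,\epsilon)\}\to1$ as $\alpha\to0$, uniformly in the hidden widths.
\citet{hsu} draw this conclusion under the condition $\alpha=O(m^{-1-\gamma})$ for some $\gamma>0$. No such rate is needed.

\subsection{Recovering the printed inequality}
The square root in \eqref{eq:loss} can be removed in two ways.
It can be absorbed by the factor $m$ that we saved, or it can be eliminated by optimality when the network is wide.

\begin{prop}\label{prop:printed}
In the setting of Proposition~\ref{prop:main} with $W=W^*$, inequality \eqref{eq:printed} holds with probability at least $1-\rho$, for both losses, under either of the following conditions:
\begin{enumerate}
\item[(i)] $(m-1)^2KB\alpha\ge4\rho L(W^*)$;
\item[(ii)] $W^*$ minimizes $L$ over all weights, $\sigma$ applies one scalar function to each coordinate, and $m_k\ge n$ for $1\le k<K$.
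\end{enumerate}
If $L(W^*)=0$, or under (ii), it holds with $1$ in place of $m$.
\end{prop}

Condition (i) is mild at large widths.
The tabular experiments of \citet{hsu} have $K=2$ and $m=1000$.
As the Brier score is at most $2$, the condition holds for that architecture and loss whenever $\alpha\ge5\cdot10^{-6}/B$.

\section{Failure of the printed inequality at small variance}
The right side of \eqref{eq:printed} is of order $\alpha$ as $\alpha\to0$, while the weights move by order $\sqrt\alpha$.
If the minimizer lies at a kink of the loss, the loss can also rise by order $\sqrt\alpha$.

\begin{prop}\label{prop:false}
Consider ReLU networks with Gaussian dropout, and fix $K\ge2$ and $\rho\in(0,1)$.
\begin{enumerate}
\item[(a)] For the MSE, and for the Brier score with or without the square, there are a dataset, an architecture and a global minimizer $W^*$ for which the probability of \eqref{eq:printed} tends to $0$ as $\alpha\downarrow0$.
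\item[(b)] If $K\ge3$, there is $\kappa=\kappa(K,\rho)>0$ with the following property. For all $m\ge1$ and $L^*\in(0,1/6]$, some MSE problem of width $m$ has a global minimizer with $M=B=1$ and loss $L^*$, for which \eqref{eq:printed} has probability less than $1-\rho$ whenever $0<\alpha\le\kappa L^*/m^2$.
\end{enumerate}
\end{prop}

The smallest example has three samples and one hidden neuron.
The proof of (a) applies to any right side that is $O(\alpha)$, so larger constants, or counting $d$ in the width $m$, would not repair \eqref{eq:printed}.
In the MSE examples the loss rises by order $\sqrt{L^*\alpha}$, which matches the additional term in \eqref{eq:loss}.
Part (b) shows that, for $m\ge2$, the threshold in Proposition~\ref{prop:printed}(i) is optimal up to a factor depending only on $K$ and $\rho$.

\section{Discussion}
\paragraph{Limitations.}
Like the original bound, ours contains the worst-case factor $M^K$, which can be very large for a trained network.
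We have not optimized the dependence on $\rho$.
Our counterexamples have a last hidden layer of width one. They concern the mathematical statement and do not contradict the experiments of \citet{hsu}.

\paragraph{Future directions.}
At global minimizers of ReLU networks, the printed inequality can fail when a hidden layer has one neuron, and it holds when all hidden layers have at least $n$.
We do not know the smallest width that guarantees it for every $\alpha$.
It would also be useful to replace $M^K$ by a sensitivity measured on the data.

\appendix
\numberwithin{equation}{section}
\section{Proofs and further theoretical results}

\subsection{Proof of Proposition~\ref{prop:main}}\label{app:main}
Put $s_k=\E\|\tilde u_k\|_n^2$ and $e_k=\E\|\tilde u_k-u_k\|_n^2$, so that $s_0=\|X\|_n^2$ and $e_0=0$.
Given $\tilde u_{k-1}$, the noise $(D_k-I)\tilde u_{k-1}$ has mean zero and mean squared norm $\alpha\|\tilde u_{k-1}\|_n^2$.
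Hence, for every deterministic list $a$,
\begin{equation}\label{eq:key}
\E\|\tilde u_k-F_k(a)\|_n^2\le M\,\E\|D_k\tilde u_{k-1}-a\|_n^2=M\big(\E\|\tilde u_{k-1}-a\|_n^2+\alpha s_{k-1}\big).
\end{equation}
Taking $a=0$ gives $s_k\le M(1+\alpha)s_{k-1}$, so $s_k\le M^k(1+\alpha)^ks_0$.
Taking $a=u_{k-1}$ then gives
\[
M^{-k}e_k-M^{-(k-1)}e_{k-1}\le\alpha(1+\alpha)^{k-1}s_0 .
\]
Summing over $k=1,\dots,K$ proves \eqref{eq:mean}.

By Markov's inequality, $\Delta\le\delta/\rho$ with probability at least $1-\rho$.
Softmax is $1$-Lipschitz, since its Jacobian $\mathrm{diag}(p)-pp^\top$ at output $p$ lies between $0$ and $I$.
For both losses, the triangle inequality therefore gives $\sqrt{L(W_D)}\le\sqrt{L(W)}+\sqrt\Delta$.
Squaring proves \eqref{eq:loss}. \qed

\subsection{Proof of Proposition~\ref{prop:printed}}
\paragraph{Condition (i).}
Since $\delta\ge KB\alpha$, we have $4\rho L(W^*)\le(m-1)^2\delta$.
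The right side of \eqref{eq:loss} is thus at most $m\delta/\rho$, and $m\delta\le B((1+m\alpha)^K-1)$ by the binomial theorem.
If $L(W^*)=0$, the right side of \eqref{eq:loss} is $\delta/\rho$.

\paragraph{Condition (ii).}
We first show that the attainable outputs form a linear space.
View the values of one neuron on the samples as a vector in $\R^n$.
Let $V_1\subseteq\R^n$ be the span of the $d$ input features, and let $V_{k+1}=\mathrm{span}\{\sigma(v):v\in V_k\}$.
For any weights, every pre-activation of layer $k$ lies in $V_k$.
Conversely, suppose the inputs of layer $k$ span $V_k$, as they do for $k=1$.
Then its pre-activations can be any $m_k$ vectors of $V_k$.
For $k<K$ we have $m_k\ge n\ge\dim V_{k+1}$, so we can choose them with images under $\sigma$ that span $V_{k+1}$.
By induction, the attainable outputs are exactly $(V_K)^c$.

Fix a realization of the noise, and let $g(t)$ be the loss of the output $u_K+t(\tilde u_K-u_K)$.
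This output is attainable for all real $t$, so optimality of $W^*$ gives $g'(0)=0$.
We claim that $g''\le2\Delta$.
Then $L(W_D^*)-L(W^*)=g(1)-g(0)\le\Delta$, and Proposition~\ref{prop:main} finishes the proof.

For the MSE, $g''=2\Delta$.
For the Brier score, consider one sample with label $y$ and scores $p=\mathsf{softmax}(z+tv)$.
Put $\bar v=\sum_jp_jv_j$, $a_j=p_j(v_j-\bar v)^2$ and $S=\sum_ja_j$.
Then $p_j'=p_j(v_j-\bar v)$ and $p_j''=a_j-p_jS$, so
\[
\frac12\frac{d^2}{dt^2}\|p-y\|_2^2=\sum_ja_j\Big[\big(2p_j-\|p\|_2^2\big)+\big(p^\top y-y_j\big)\Big]\le2S .
\]
Here we used $2p_j-\|p\|_2^2\le2p_j-p_j^2\le1$ and $p^\top y-y_j\le1$.
As $S$ is the variance of a variable with values among the $v_j$, we have $S\le(\max_jv_j-\min_jv_j)^2/4\le\|v\|_2^2/2$.
Averaging over the samples proves the claim. \qed

\subsection{Proof of Proposition~\ref{prop:false}}
Take $d=2$ and $m_{K-1}=1$, with the other hidden widths arbitrary.
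For the MSE, take $c=1$ and let $\tau(x)$ be the output.
For the Brier score, take $c=2$ and let $\tau(x)$ be the first logit minus the second.
For any weights, $\tau$ is a multiple of a single ReLU activation.
So either $\tau\ge0$ everywhere or $\tau\le0$ everywhere. Also $\tau(2x)=2\tau(x)$.

Let $e=(1,1)^\top/\sqrt2$ and $f=(1,-1)^\top/\sqrt2$.
Define $W^*$ as follows: the first column of $W_1^*$ is $e$, $[W_k^*]_{11}=1$ for $1<k<K$, $[W_K^*]_{11}=b$ for a number $b>0$ chosen below, and all other entries are zero.
This network has $\tau(e)=b$ and $\tau(\pm f)=0$.
After dropout it computes
\[
\tilde\tau(x)=bP\,(e^\top D_1x)_+,\qquad P=[D_K]_{11}\prod_{1<k<K}([D_k]_{11})_+,
\]
where $z_+=\max(z,0)$.
We have $e^\top D_1f=\sqrt{\alpha/2}\,G$ with $G$ standard normal.
Hence one of $\tilde\tau(f)$ and $\tilde\tau(-f)$ is zero, and the other is
\[
T=bP|G|\sqrt{\alpha/2}.
\]
The law of $P$ depends only on $K$ and $\alpha$, and $P\to1$ in probability as $\alpha\to0$.

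\paragraph{Mean square error.}
Take $b=1$ and the three samples $(e,1)$, $(f,-t)$ and $(-f,-t)$, where $0<t\le1/2$.
Then $M=B=1$.
A network with $\tau\ge0$ has loss at least $2t^2/3$, and one with $\tau\le0$ has loss at least $1/3$.
So $W^*$ is a global minimizer, and its loss $L^*=2t^2/3$ can be any number in $(0,1/6]$.
Moreover,
\[
L(W_D^*)-L^*\ge\frac{(T+t)^2-t^2}{3}\ge\frac{2tT}{3}=P|G|\sqrt{L^*\alpha/3}.
\]
Suppose $0<\alpha\le\kappa L^*/m^2$ with $\kappa\le1$.
Then $m\alpha\le1$, so $(1+m\alpha)^K-1\le2^Km\alpha$, and \eqref{eq:printed} forces
\[
P|G|\le2^K\sqrt{3\kappa}/\rho .
\]
This event has probability at most $\Pr\{P<1/2\}+\Pr\{|G|\le2^{K+1}\sqrt{3\kappa}/\rho\}$.
Since $\alpha\le\kappa$, the sum tends to $0$ as $\kappa\to0$, uniformly in $m$, $t$ and $\alpha$.
This proves (a) for the MSE.
If $K\ge3$, taking $m_1=m$ and all other hidden widths equal to $1$ proves (b).

\paragraph{Brier score.}
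Let $q=2$ for the squared score and $q=1$ for the unsquared one.
Put $s(z)=1/(1+\exp(-z))$ and
\[
\phi(z)=s(z)^q+(1-s(2z))^q .
\]
For $z\le0$ we have $s(z)+1-s(2z)\ge1$, so convexity of $r\mapsto r^q$ gives $\phi(z)\ge2^{1-q}=\phi(0)$.
Also $\phi'(0)<0$, and $\phi(z)\to1\ge\phi(0)$ as $z\to\infty$.
Thus $\phi$ attains its global minimum at some $b>0$, with $\phi(b)<\phi(0)$.
Use this $b$, and choose an integer $N$ with $N(\phi(0)-\phi(b))\ge1$.

The dataset consists of $N$ copies of $e$ in class~2, $N$ copies of $2e$ in class~1, and one copy each of $f$ and $-f$ in class~2.
Every network satisfies
\[
2^{-q/2}\,nL=N\phi(\tau(e))+s(\tau(f))^q+s(\tau(-f))^q .
\]
If $\tau\ge0$, the right side is at least $N\phi(b)+2^{1-q}$, which is its value at $W^*$.
If $\tau\le0$, it is at least $N\phi(0)\ge N\phi(b)+1$.
So $W^*$ is a global minimizer, and
\[
L(W_D^*)-L(W^*)\ge2^{q/2}n^{-1}\big(s(T)^q-s(0)^q\big).
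\]
The function $s^q$ has a positive derivative at $0$.
Hence the right side, divided by $\sqrt\alpha$, converges in distribution to a positive multiple of $|G|$ as $\alpha\downarrow0$.
The right side of \eqref{eq:printed}, divided by $\sqrt\alpha$, tends to $0$.
So the probability of \eqref{eq:printed} tends to $0$. \qed

\subsection{Variants of the setting}\label{app:notes}
\paragraph{Softmax hidden layers.}
Appendix~\ref{app:main} uses $\sigma(0)=0$ only to obtain $s_k\le M^k(1+\alpha)^ks_0$ for $1\le k<K$.
A softmax layer has $s_k\le1$, so Propositions~\ref{prop:main} and~\ref{prop:printed}(i) also hold for this activation if $M\ge1$ and $M\|X\|_n^2\ge1$.
Some condition is necessary.
For $K=2$, a softmax layer of width one, unit weights and the single sample $(x,y)=(0,1)$, we have $B=0$ and zero MSE.
Yet $\Delta=L(W_D)=(D_2-1)^2>0$ almost surely under Gaussian dropout with $\alpha>0$.

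\paragraph{The unsquared Brier score.}
For $L(W)=\frac1n\sum_i\|\mathsf{softmax}(h_W(x_i))-y_i\|_2$, the triangle and Cauchy--Schwarz inequalities give $L(W_D)-L(W)\le\sqrt\Delta$.
This is at most $\sqrt{\delta/\rho}$ with probability at least $1-\rho$.

\paragraph{Bernoulli dropout.}
Suppose each diagonal entry is $0$ with probability $p$ and $1$ otherwise.
In place of the identity in \eqref{eq:key} we have
\[
\E\|D_k\tilde u_{k-1}-u_{k-1}\|_n^2=(1-p)e_{k-1}+p\|u_{k-1}\|_n^2 .
\]
Since $\|u_{k-1}\|_n^2\le M^{k-1}s_0$, it follows that $M^{-k}e_k\le(1-p)M^{-(k-1)}e_{k-1}+ps_0$.
The conclusions of Proposition~\ref{prop:main} therefore hold with $\delta=B(1-(1-p)^K)$.

\end{document}
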